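\documentclass[a4paper,10pt,reqno]{amsproc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title[Convergence to the nearest optimizer]{Convergence to the nearest optimizer at the $1/\sqrt{k}$ stepsize: dual averaging and convex semi-infinite programs over a network}
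\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Subgradient methods with stepsizes of order $1/\sqrt k$ attain the optimal dimension-free rate on Lipschitz convex problems, but their iterates need not converge when there are several optimizers. This is the case for the distributed alternating gradient descent of Aravind, Chatterjee and Cherukuri for semi-infinite programs. We study a variant in which every node is pulled towards its initial guess with weight about $1/(2k)$. The data are arbitrary Lipschitz convex functions on a compact convex domain in $\R^n$, the semi-infinite constraints may be private but share a Slater point, and the time-varying network is doubly stochastic and uniformly connected. We prove that all estimates converge to the optimizer nearest to the mean initial guess, while the constraint violation and the suboptimality of the running averages remain $O(1/\sqrt k)$. The underlying result is that Nesterov's dual averaging, with its standard parameter $\sqrt k$, converges to the minimizer with the least value of the regularizer. We prove this for every Lipschitz convex objective that attains its minimum, on polyhedra with separable or smooth regularizers and on balls with the Euclidean regularizer. The statement fails in infinite dimension, and it fails if $\sqrt k$ is replaced by any smaller power of $k$.
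\end{abstract}

\maketitle

\section{Introduction}

A convex semi-infinite program (SIP) minimizes a convex function subject to infinitely many convex inequalities. When its data are spread over a network, the nodes have to agree on a decision by local computation and communication. Aravind, Chatterjee and Cherukuri~\cite{ACC} gave a first-order method for this task, which combines consensus, a subgradient step of order $1/\sqrt k$ in the local objective, and Polyak steps in a shared constraint. They bound the suboptimality and the constraint violation after $K$ iterations by $O(1/\sqrt K)$, and they point out that their theorem does not give convergence to an optimizer. No proof can close this gap: under their assumptions the estimates may drift back and forth forever (Proposition~\ref{prop:drift}). Our objective is to keep the rate $O(1/\sqrt K)$ and to obtain convergence to an optimizer that is specified in advance, without smoothness, uniqueness, growth or definability assumptions on the objective.

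\subsection{Related works}
There are two classical ways to make subgradient iterates converge, and each gives up the rate.

The first is to use square-summable stepsizes $t_k$; see~\cite{NOP,LN} for networks. Then $\sum_{k\le K}t_k=o(\sqrt K)$, so the standard error bound is not $O(1/\sqrt K)$, and the limit is not identified. Square summability is dropped in~\cite{WLRS}, but Proposition~\ref{prop:drift} shows that convergence to a single point can then fail. The recent convergence theorems for definable nonconvex functions~\cite{LS,CS} use stepsizes of order $1/k$.

The second is iterative regularization, due to Bakushinskii and Polyak~\cite{BP} and Bruck~\cite{Br} and related to Halpern's iteration~\cite{Ha}; see~\cite{KY} for rates. A strongly convex term with weight $\varepsilon_k\to0$ is added to the objective and selects the limit. For nonsmooth objectives the analysis requires $t_k/\varepsilon_k\to0$, so that the restoring effect $t_k\varepsilon_k$ dominates the discretization error $t_k^2$. The error bound contains the terms $\varepsilon_k$ and $1/(kt_k)$, which then cannot both be $O(1/\sqrt k)$. Selection in a different critical regime, that of inertial forward--backward splitting, is treated in~\cite{Sh}.

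Nesterov's dual averaging~\cite{Ne}, its distributed version~\cite{DAW} and the stabilized method of Fang, Harvey, Portella and Friedlander~\cite{FHPF} operate in the excluded regime $\varepsilon_k\asymp t_k\asymp1/\sqrt k$. Their rates are well known. We are not aware of an earlier proof that their iterates converge on general nonsmooth convex problems with several minimizers.

\subsection{Contributions}
Theorem~\ref{thm:da} shows that dual averaging with parameter $\sqrt k$ converges in $\R^n$, on every Lipschitz convex objective that attains its minimum, to the minimizer with the least value of the regularizer. It covers polyhedral domains with separable or smooth regularizers, such as $\R^n$ with the squared norm and the simplex with the entropy, as well as Euclidean balls. The reason is that the discretization error, although of order $t_k^2$ at each step, is asymptotically confined to a subspace along which the objective grows linearly. A potential that ignores this subspace sees an error of only $o(t_k^2)$ on average.

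Theorem~\ref{thm:main} applies this to strictly feasible convex SIPs over a doubly stochastic, uniformly connected network. With one communication round, one objective subgradient and one constraint maximization per node and iteration, all estimates converge to the optimizer nearest to the mean initial guess, and the rates of~\cite{ACC} are retained. The constraints may differ between nodes, a case left for future work in~\cite{ACC}. Proposition~\ref{prop:sharp} shows that Theorem~\ref{thm:da} needs finite dimension and that its exponent $1/2$ cannot be lowered. We claim no rate for the distance to the limit.

Several ingredients are borrowed. The anchoring weight is that of~\cite{FHPF}, and single Polyak feasibility steps are used in~\cite{Ned,HA}. Comparison with a past iterate is due to Shamir and Zhang~\cite{SZ}. Our subspace is a variant of the $\mathcal V$-space of~\cite{LOS}. Limit measures were used to study subgradient oscillations in~\cite{BPR}, and Lemma~\ref{lem:stable} adapts the proximity argument of~\cite{CGST,HS}.

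\subsection{Organization}
Section~\ref{sec:problem} states the problem. Section~\ref{sec:solution} contains the algorithm, the analysis of dual averaging and the resulting guarantees for the network. Section~\ref{sec:examples} gives the counterexamples.

\subsection{Notation}
We write $[V]=\{1,\dots,V\}$ and $t^+=\max\{t,0\}$. The norm $\norm{\cdot}$ is Euclidean, $\Pi_Z$ is the projection onto a closed convex set $Z$, and $N_Z(x)=\{v:\ip{v}{z-x}\le0\text{ for all }z\in Z\}$. A function $h$ is $\sigma$-strongly convex if $h-\frac\sigma2\norm{\cdot}^2$ is convex. The letter $C$ denotes constants that do not depend on the iteration and may change from line to line.

\section{Problem statement}\label{sec:problem}

There are $V$ nodes. At time $k\ge1$, node $i$ gives weight $a^k_{ij}\ge0$ to node $j$, and $(i,j)$ is an edge if $a_{ij}^k>0$.

\begin{assumption}[The network]\label{as:graph}
There are $\omega>0$ and an integer $B\ge1$ such that, for every $k$:
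\begin{enumerate}
\item[(G1)] the matrix $A_k=(a^k_{ij})$ is doubly stochastic;
\item[(G2)] all diagonal entries and all nonzero entries of $A_k$ are at least $\omega$;
\item[(G3)] the edges at the times $k,\dots,k+B-1$ form a strongly connected graph.
\end{enumerate}
\end{assumption}

The nodes are to solve
\begin{equation}\label{eq:sip}
\min_{x\in\X}\ F(x):=\sum_{i=1}^VF_i(x)\quad\text{subject to}\quad f_i(x,u)\le0\ \text{ for all }u\in\U_i,\ i\in[V],
\end{equation}
where node $i$ knows only $\X$, $F_i$, $f_i$ and $\U_i$.

\begin{assumption}[The data]\label{as:data}
\leavevmode
\begin{enumerate}
\item[(A1)] The set $\X\subset\R^n$ is compact and convex, with diameter $D$. Each $\U_i$ is nonempty and compact, and each $f_i(x,\cdot)$ is continuous.
\item[(A2)] The functions $F_i$ and $f_i(\cdot,u)$ are convex and $L$-Lipschitz on $\R^n$.
\item[(A3)] There are $x^\circ\in\X$ and $\delta>0$ with $f_i(x^\circ,u)\le-\delta$ for all $i$ and $u\in\U_i$.
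\end{enumerate}
\end{assumption}

The problem in~\cite{ACC} is the case of identical constraints. A convex $L$-Lipschitz function $\psi$ given only on $\X$ can be extended by $x\mapsto\min_{y\in\X}\{\psi(y)+L\norm{x-y}\}$, which preserves its subgradients of norm at most $L$.

Put $\varphi_i(x)=\max_{u\in\U_i}f_i(x,u)$. Let $\F$ be the feasible set, $F^*$ the optimal value and $\X^*$ the set of optimizers. For $x\in\X$,
\begin{equation}\label{eq:slater}
\dist(x,\F)\le\frac D\delta\max_i\varphi_i^+(x),\qquad\text{and}\qquad \norm d\ge\frac\delta D\ \text{ if }\varphi_i(x)>0,\ d\in\partial\varphi_i(x).
\end{equation}
Indeed, with $v=\max_i\varphi_i^+(x)$ the point $x+\frac v{v+\delta}(x^\circ-x)$ is feasible. For the second claim, $\delta\le\varphi_i(x)-\varphi_i(x^\circ)\le D\norm d$.

\section{Anchored alternating gradient descent}\label{sec:solution}

\subsection{The algorithm}

\begin{algo}[Computations at node $i$]\label{alg}
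The nodes share a constant $c>0$. Put $t_k=c/\sqrt k$ and $\lambda_k=1-\sqrt{k/(k+1)}$. Choose $x_i^1\in\X$, and for $k=1,2,\dots$:
\begin{enumerate}
\item[1.] Set $y_i^k=\sum_ja_{ij}^kx_j^k$ and pick $g_i^k\in\partial F_i(y_i^k)$.
\item[2.] Set $v_i^k=(1-\lambda_k)(y_i^k-t_kg_i^k)+\lambda_kx_i^1$ and $z_i^k=\Pi_\X(v_i^k)$.
\item[3.] Pick $u_i^k\in\argmax_{u\in\U_i}f_i(z_i^k,u)$ and $d_i^k\in\partial_xf_i(z_i^k,u_i^k)$.
\item[4.] Set $\mu_i^k=\varphi_i(z_i^k)/\norm{d_i^k}^2$ if $\varphi_i(z_i^k)>0$, and $\mu_i^k=0$ otherwise.
\item[5.] Set $x_i^{k+1}=\Pi_\X(z_i^k-\mu_i^kd_i^k)$.
\end{enumerate}
\end{algo}

\subsubsection*{An informal description of Algorithm~\ref{alg}}
\begin{itemize}
\item Step 1 averages the estimates of the neighbors.
\item Step 2 descends in the local objective and then moves a fraction $\lambda_k\sim1/(2k)$ of the way to the node's initial guess, which we call its anchor.
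\item Steps 3--5 take one Polyak step in the most violated local constraint, in place of the inner loop of~\cite{ACC}. Since $d_i^k\in\partial\varphi_i(z_i^k)$, Step 4 is well defined by~\eqref{eq:slater}.
\end{itemize}

\subsection{Convergence analysis of dual averaging}\label{sec:da}

We will see that the network average performs dual averaging on an exact penalty function, with subgradients evaluated at slightly displaced points. We therefore study such sequences first.

Let $\Y\subset\R^n$ be nonempty, closed and convex. Let $h:\Y\to\R$ be continuous and $\sigma$-strongly convex with $\sigma>0$; after adding a constant, $\min_\Y h=0$. For a nonempty closed convex $Z\subset\Y$, the map
\[
m_Z(\theta):=\argmax_{x\in Z}\{\ip\theta x-h(x)\}
\]
is $1/\sigma$-Lipschitz. Let $H_1,\dots,H_r:\R^n\to\R$ be convex and Lipschitz. Suppose that $H=\sum_jH_j$ attains its minimum $H^*$ over $\Y$, and put
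\[
S=\argmin_\Y H,\qquad x^\dagger=\argmin_Sh.
\]

\begin{definition}[Dual averaging sequence]\label{def:da}
We call $(x_k)$ a \emph{dual averaging sequence} if, for some $\kappa\ge0$, we have $\theta_1=0$, $x_k=m_\Y(\theta_k/\sqrt k)$ and $\theta_{k+1}=\theta_k-g_k$, where
\[
g_k\in\sum_{j=1}^r\conv\bigl\{\xi:\ \xi\in\partial H_j(w),\ \norm{w-x_k}\le\kappa/\sqrt k\bigr\}.
\]
\end{definition}

Ordinary dual averaging is the case $r=1$, $\kappa=0$. Any constant in front of $\sqrt k$ can be absorbed into $h$. Fix a dual averaging sequence and put $\Delta_k=H(x_k)-H^*\ge0$. Parts (a) and (b) of the next lemma are standard. Part (c) says that values $\Delta_k$ much larger than $1/\sqrt K$ contribute little to the sum in (a).

\begin{lemma}[Estimates for the values]\label{lem:values}
The sequence $(x_k)$ is bounded, and for all $K\ge1$ and $M>0$:
\begin{enumerate}
\item[(a)] $\sum_{k\le K}\Delta_k\le C\sqrt K$;
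\item[(b)] $\Delta_K\le C(1+\ln K)/\sqrt K$;
\item[(c)] $\sum_{k\le K}(\Delta_k-M/\sqrt K)^+\le C\sqrt{K/M}$, with $C$ independent of $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
The subgradient inequality and the Lipschitz property give
\begin{equation}\label{eq:subg}
\ip{g_k}{x_k-u}\ge H(x_k)-H(u)-C/\sqrt k\qquad(u\in\Y).
\end{equation}
For $u\in\Y$ let $\Phi_k(u)=\max_{x\in\Y}\{\ip{\theta_k}{x-u}-\sqrt k\,(h(x)-h(u))\}$. The maximum is attained at $x_k$, and the expression in braces is at most $\Phi_k(u)-\frac\sigma2\sqrt k\norm{x-x_k}^2$. In particular,
\[
\Phi_k(u)\ge\tfrac\sigma2\sqrt k\,\norm{x_k-u}^2,\qquad\Phi_k(x_k)=0.
\]
Using $h\ge0$ and $\sqrt{k+1}-\sqrt k\le1/(2\sqrt k)$, we also get
\begin{align}
\Phi_{k+1}(u)&\le\Phi_k(u)+\max_x\Bigl\{-\ip{g_k}{x-u}-\tfrac\sigma2\sqrt k\norm{x-x_k}^2\Bigr\}+\frac{h(u)}{2\sqrt k}\notag\\
&\le\Phi_k(u)-\ip{g_k}{x_k-u}+\frac{C+h(u)}{2\sqrt k}.\label{eq:phi}
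\end{align}
Summing with $u=x^\dagger$ and using~\eqref{eq:subg} gives $\Phi_{K+1}(x^\dagger)+\sum_{k\le K}\Delta_k\le C\sqrt K$. This proves (a) and the boundedness of $(x_k)$. Hence $h(x_k)$ is bounded too. Summing from time $j$ with $u=x_j$ now gives
\begin{equation}\label{eq:past}
\sum_{l=j}^k(\Delta_l-\Delta_j)\le C\sum_{l=j}^kl^{-1/2}\qquad(1\le j\le k).
\end{equation}

For (b), let $\bar\Delta_m$ be the mean of the last $m$ of the numbers $\Delta_1,\dots,\Delta_K$. For $1\le m\le K/2$, inequality~\eqref{eq:past} gives $\Delta_{K-m}\ge\bar\Delta_{m+1}-C/\sqrt K$. Therefore
\[
m\bar\Delta_m=(m+1)\bar\Delta_{m+1}-\Delta_{K-m}\le m\bar\Delta_{m+1}+C/\sqrt K.
\]
Divide by $m$, sum over $m$, and bound $\bar\Delta_{\lfloor K/2\rfloor+1}$ by (a).

For (c), put $\tau=M/\sqrt K$ and $I=\{k\le K:\Delta_k>\tau\}$. By (a), $|I|\le CK/M$. Let $\{j+1,\dots,k\}$ be a maximal run of consecutive indices in $I$. Then
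\[
\sum_{l=j+1}^k(\Delta_l-\tau)\le C\sum_{l=j+1}^kl^{-1/2}.
\]
For $j=0$ this follows from (a), and for $j\ge1$ from~\eqref{eq:past} and $\Delta_j\le\tau$. Add these inequalities over all runs and use $\sum_{l\in I}l^{-1/2}\le2\sqrt{|I|}$.
\end{proof}

The proof gives $\Phi_k(x^\dagger)=O(\sqrt k)$, whereas convergence would follow from $o(\sqrt k)$. To gain this factor we isolate the directions in which the subgradients keep oscillating. Translate coordinates so that $x^\dagger=0$, and define
\[
\mathcal C=\partial H(0)+N_\Y(0),\qquad W=\{v\in\R^n:\ \varepsilon v\in\mathcal C\text{ and }-\varepsilon v\in\mathcal C\text{ for some }\varepsilon>0\}.
\]
The set $\mathcal C$ is convex, and it contains $0$ by optimality. Hence $W$ is a linear subspace. Note that
\begin{equation}\label{eq:mult}
\partial H(0)\cap(-N_\Y(0))\subset W,
\end{equation}
because for such a vector $v$ both $v$ and $-v=v-2v$ lie in $\mathcal C$. Since $\partial H(0)=\sum_j\partial H_j(0)$, it follows that the compact set
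\[
\mathcal E=\Bigl\{(e_1,\dots,e_r):\ e_j\in\partial H_j(0),\ \textstyle\sum_je_j\in W\Bigr\}
\]
is nonempty.

Take the product of the convex weights in Definition~\ref{def:da}. This gives a finitely supported probability measure $\nu_k$ on tuples $(w_j,\xi_j)_{j\in[r]}$ with $\xi_j\in\partial H_j(w_j)$ and $\norm{w_j-x_k}\le\kappa/\sqrt k$, such that $g_k=\int\sum_j\xi_j\,d\nu_k$. Put
\[
b_k=\int\min_{e\in\mathcal E}\sum_j\norm{\xi_j-e_j}\,d\nu_k .
\]
The numbers $b_k$ are bounded.

\begin{lemma}[The subspace of oscillations]\label{lem:subspace}
\leavevmode
\begin{enumerate}
\item[(a)] $\dist(x,W^\perp)\le C(H(x)-H^*)$ for all $x\in\Y$.
\item[(b)] $\sum_{k\le K}b_k=o(K)$.
\item[(c)] $\sum_{k\le K}b_k(\Delta_k+k^{-1/2})=o(\sqrt K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) As $W$ has finite dimension, $\mathcal C$ contains $\{v\in W:\norm v\le\rho\}$ for some $\rho>0$. Every $v\in\mathcal C$ satisfies $\ip vx\le H(x)-H^*$ on $\Y$. Maximizing over this ball gives $\rho\norm{\Pi_Wx}\le H(x)-H^*$.

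(b) The graphs of the maps $\partial H_j$ are closed and $(x_k)$ is bounded, so all $\nu_k$ are supported on one compact set of tuples with $\xi_j\in\partial H_j(w_j)$. Let $\nu$ be any weak limit point of $K^{-1}\sum_{k\le K}\nu_k$ as $K\to\infty$. The integrand defining $b_k$ is continuous, so it suffices to show that $(\xi_j)_j\in\mathcal E$ holds $\nu$-almost surely.

Consider the continuous function
\[
\Gamma=\sum_j\bigl[H_j(0)-H_j(w_j)+\ip{\xi_j}{w_j}\bigr],
\]
in which every bracket is nonnegative. We have $\int\Gamma\,d\nu_k\le\ip{g_k}{x_k}-\Delta_k+C/\sqrt k$. By~\eqref{eq:phi} with $u=0$, these integrals sum to $O(\sqrt K)$ over $k\le K$. Hence every bracket vanishes $\nu$-almost surely. When the $j$th bracket vanishes, $H_j(x)\ge H_j(w_j)+\ip{\xi_j}{x-w_j}=H_j(0)+\ip{\xi_j}x$ for all $x$. Thus $\xi_j\in\partial H_j(0)$ almost surely.

Let $\pi$ be the law of $\sum_j\xi_j$ under $\nu$. It is supported in $\partial H(0)$, and so its mean $\bar g$ belongs to $\partial H(0)$. For a fixed $u\in\Y$, inequality~\eqref{eq:phi} gives $\sum_{k\le K}\ip{g_k}{x_k-u}\le O(\sqrt K)$, while~\eqref{eq:subg} gives $\ip{g_k}{x_k}\ge-C/\sqrt k$. Dividing by $K$ and passing to the limit, we find $\ip{\bar g}u\ge0$. So $-\bar g\in N_\Y(0)$, and $\bar g\in W$ by~\eqref{eq:mult}.

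The mean of a compactly supported probability measure on $\R^n$ lies in the relative interior of the convex hull of its support. Hence, for $v$ in the support of $\pi$ and small $\varepsilon>0$, both points $\bar g\pm\varepsilon(v-\bar g)$ lie in $\partial H(0)$. Adding $-\bar g\in N_\Y(0)$ gives $\pm\varepsilon(v-\bar g)\in\mathcal C$. Therefore $v-\bar g\in W$, and $v\in W$.

(c) For every $M\ge1$, Lemma~\ref{lem:values}(c) gives
\[
\sum_{k\le K}b_k\Delta_k\le\frac M{\sqrt K}\sum_{k\le K}b_k+C\sqrt{K/M}.
\]
The same bound holds for $\sum_{k\le K}b_kk^{-1/2}$, as one sees by splitting the sum at $K/M$. Divide by $\sqrt K$, let $K\to\infty$ using (b), and then let $M\to\infty$.
\end{proof}

We will compare $x_k$ with the point obtained by restricting the maximization to $W^\perp$. This is the only step that uses the structure of $\Y$ and $h$.

\begin{assumption}[Domain and regularizer]\label{as:reg}
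One of the following holds.
\begin{enumerate}
\item[(R1)] $\Y$ is a polyhedron, possibly $\R^n$, and $h(x)=\sum_{l=1}^n\psi_l(x^{(l)})+h_0(x)$. Here $x^{(l)}$ is the $l$th coordinate, each $\psi_l$ is convex, and $h_0:\R^n\to\R$ has a Lipschitz gradient.
\item[(R2)] $\Y$ is a Euclidean ball with center $a$, and $h(x)=\frac\sigma2\norm{x-a}^2$.
\end{enumerate}
\end{assumption}

\begin{lemma}[Restriction to an affine subspace]\label{lem:stable}
Let Assumption~\ref{as:reg} hold. Let $\mathcal A$ be an affine subspace that meets $\Y$, and in case \textup{(R2)} the interior of $\Y$. Then there is $C$ such that
\[
\norm{m_\Y(\theta)-m_{\Y\cap\mathcal A}(\theta)}\le C\dist(m_\Y(\theta),\mathcal A)\qquad\text{for all }\theta\in\R^n.
\]
\end{lemma}

\begin{proof}
Write $x=m_\Y(\theta)$, $\tilde x=m_{\Y\cap\mathcal A}(\theta)$ and $d=\dist(x,\mathcal A)$.

In case (R1), let $\Y=\{y:Gy\le q\}$ and $\mathcal A=\{y:Ey=e\}$. Stack the rows of $G$, $E$ and the identity into a matrix $T$. The finitely many polyhedral cones on which $Tv$ stays in a given closed orthant cover $\R^n$. Fix finitely many generators for each of them. Write $x-\tilde x=\sum_s\alpha_sv_s$, with $\alpha_s\ge0$ and generators $v_s$ of one cone. Let $u$ be the sum of the terms with $Ev_s\ne0$, and $w$ the sum of the others. The vectors $Ev_s$ lie in one orthant, so
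\[
\norm u\le C\sum_s\alpha_s\norm{Ev_s}_1=C\norm{E(x-\tilde x)}_1\le Cd.
\]
Since $Gu$ and $Gw$ lie in one orthant, $G(\tilde x+u)$ and $G(\tilde x+w)$ are coordinatewise between $G\tilde x$ and $Gx$. Hence $x-w=\tilde x+u\in\Y$ and $\tilde x+w\in\Y\cap\mathcal A$. Compare the minimizer $x$ of $h-\ip\theta\cdot$ with $x-w$, and the restricted minimizer $\tilde x$ with $\tilde x+w$. Adding the two strong convexity inequalities cancels the linear terms and gives
\[
\sigma\norm w^2\le h(\tilde x+u)+h(\tilde x+w)-h(\tilde x)-h(\tilde x+u+w).
\]
The separable part of the right side is nonpositive, because $u^{(l)}w^{(l)}\ge0$ and $\psi_l$ is convex. The part coming from $h_0$ is at most $C\norm u\norm w$. So $\norm w\le C\norm u$, and the claim follows.

In case (R2), rescale so that $\Y$ is the unit ball and $m_Z=\Pi_Z$. Write $\mathcal A=p+\mathcal A_0$, with $\mathcal A_0$ linear, $p\perp\mathcal A_0$ and $\norm p<1$. Put $Q=\Pi_{\mathcal A_0}$ and $R=(1-\norm p^2)^{1/2}$. Then $\tilde x=p+Q\tilde x$ and $d=\norm{x-Qx-p}$. Both $Qx$ and $Q\tilde x$ are nonnegative multiples of $Q\theta$, and $\norm{Q\tilde x}=\min\{\norm{Q\theta},R\}$. Moreover,
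\[
\norm{Qx}^2-R^2=(\norm x^2-1)+(\norm p^2-\norm{x-Qx}^2),
\]
and the last bracket is at most $2d$ in absolute value. If $\norm\theta\le1$, then $x=\theta$ and $\norm{Qx-Q\tilde x}=(\norm{Qx}-R)^+\le2d/R$. If $\norm\theta>1$, then $\norm x=1$ and $\norm{Q\tilde x}$ lies between $\norm{Qx}$ and $R$, which gives the same bound.
\end{proof}

\begin{theorem}[Dual averaging converges and selects its limit]\label{thm:da}
Let $H_1,\dots,H_r$ be convex and Lipschitz on $\R^n$, and suppose that their sum attains its minimum over $\Y$. Let $h$ be continuous and strongly convex, and let Assumption~\ref{as:reg} hold. Then every dual averaging sequence converges to $x^\dagger$, the minimizer of $h$ over $S$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:values}, $(x_k)$ is bounded and all its cluster points lie in $S$. We may therefore assume that $S$ has more than one point. By Lemma~\ref{lem:subspace}(a), $S\subset W^\perp$. In case (R2), the midpoint of two points of $S$ is interior to $\Y$. So Lemma~\ref{lem:stable} applies to $\mathcal A=W^\perp$. Recall that $x^\dagger=0$, and define
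\[
\tilde x_k=m_{\Y\cap W^\perp}(\theta_k/\sqrt k),\qquad
\Psi_k=\max_{x\in\Y\cap W^\perp}\bigl\{\ip{\theta_k}x-\sqrt k\,(h(x)-h(0))\bigr\}.
\]
Strong convexity gives $\Psi_k\ge\frac\sigma2\sqrt k\norm{\tilde x_k}^2$.

Lemmas~\ref{lem:stable} and~\ref{lem:subspace}(a) give $\norm{x_k-\tilde x_k}\le C\Delta_k$. Since $\norm{\theta_k}\le Ck$, consecutive values of $\theta_k/\sqrt k$ differ by at most $C/\sqrt k$. Hence
\begin{equation}\label{eq:shadow}
\norm{\tilde x_{k+1}-x_k}\le C(\Delta_k+k^{-1/2})\longrightarrow0.
\end{equation}
In particular the cluster points of $(\tilde x_k)$ lie in $S$, so that $\liminf_kh(\tilde x_k)\ge h(0)$.

Using $\tilde x_{k+1}$ as a competitor in the definition of $\Psi_k$, we obtain
\begin{equation}\label{eq:psi}
\Psi_{k+1}-\Psi_k\le-\ip{g_k}{\tilde x_{k+1}}+(\sqrt{k+1}-\sqrt k)\bigl(h(0)-h(\tilde x_{k+1})\bigr)^+.
\end{equation}
The last terms sum to $o(\sqrt K)$ over $k\le K$. To bound the first term, take a tuple $(w_j,\xi_j)_j$ in the support of $\nu_k$ and any $e\in\mathcal E$. We have $\sum_je_j\perp\tilde x_{k+1}$, and monotonicity of $\partial H_j$ gives $\ip{\xi_j-e_j}{w_j}\ge0$. Therefore
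\begin{align*}
-\sum_j\ip{\xi_j}{\tilde x_{k+1}}&=-\sum_j\ip{\xi_j-e_j}{\tilde x_{k+1}}\le\sum_j\ip{\xi_j-e_j}{w_j-\tilde x_{k+1}}\\
&\le C(\Delta_k+k^{-1/2})\sum_j\norm{\xi_j-e_j},
\end{align*}
where the last step uses~\eqref{eq:shadow}. Minimizing over $e$ and integrating gives
\[
-\ip{g_k}{\tilde x_{k+1}}\le Cb_k(\Delta_k+k^{-1/2}).
\]
Now sum~\eqref{eq:psi} and apply Lemma~\ref{lem:subspace}(c). The result is $\Psi_K=o(\sqrt K)$. Hence $\tilde x_k\to0$, and $x_k\to0$ by~\eqref{eq:shadow}.
\end{proof}

The theorem applies without change to the method of Duchi, Agarwal and Wainwright~\cite{DAW}.

\begin{corollary}[Distributed dual averaging]\label{cor:dda}
Let Assumption~\ref{as:graph} hold, and let $\Y$ and $h$ be as in Theorem~\ref{thm:da}. Let the $F_i$ be convex and Lipschitz on $\R^n$, with $S=\argmin_\Y\sum_iF_i$ nonempty. Put $\theta_i^1=0$ and
\[
x_i^k=m_\Y(\theta_i^k/\sqrt k),\qquad\theta_i^{k+1}=\sum_ja_{ij}^k\theta_j^k-g_i^k,\qquad g_i^k\in\partial F_i(x_i^k).
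\]
Then $x_i^k\to\argmin_Sh$ for every $i$.
\end{corollary}

\begin{proof}
Under Assumption~\ref{as:graph}, there is $q<1$ such that all entries of $A_k\cdots A_s$ are within $Cq^{k-s}$ of $1/V$; see~\cite{RNV}. Since the $g_i^k$ are bounded, each $\theta_i^k$ stays within a bounded distance of the mean $\theta_k=V^{-1}\sum_i\theta_i^k$. So $x_i^k$ is within $C/\sqrt k$ of $x_k=m_\Y(\theta_k/\sqrt k)$. Thus $(x_k)$ is a dual averaging sequence for $H_i=F_i/V$.
\end{proof}

\begin{remark}[Multiplicative weights]
Let $\Y$ be the simplex, $h$ a positive multiple of the negative entropy, and $H$ the worst-case loss of a mixed strategy in a finite zero-sum game. Dual averaging is then exponential weighting of cumulative losses, with learning rate proportional to $1/\sqrt k$, against a best-responding opponent. By Theorem~\ref{thm:da}, its last iterate converges to the optimal strategy of maximum entropy, however ties are broken.
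\end{remark}

\subsection{Convergence analysis of Algorithm~\ref{alg}}

Assumptions~\ref{as:graph} and~\ref{as:data} are in force in this subsection. Put $\hat x^k=V^{-1}\sum_ix_i^k$. With private constraints, averaging can destroy feasibility and the Polyak steps can destroy consensus. We therefore bound the two errors together.

\begin{lemma}[Consensus and feasibility]\label{lem:track}
We have $\norm{x_i^k-\hat x^k}+\dist(\hat x^k,\F)\le C/\sqrt k$ for all $i$ and $k$.
\end{lemma}

\begin{proof}
Since $y_i^l\in\X$, Step 2 gives
\begin{equation}\label{eq:small}
\max\{\norm{z_i^l-y_i^l},\norm{z_i^l-v_i^l}\}\le\norm{v_i^l-y_i^l}\le C/\sqrt l.
\end{equation}
Put $s_i^l=\mu_i^l\norm{d_i^l}$. For $p\in\F$ we have $\ip{d_i^l}{z_i^l-p}\ge\varphi_i(z_i^l)$, and so
\begin{equation}\label{eq:polyak}
\norm{x_i^{l+1}-p}^2\le\norm{z_i^l-p}^2-(s_i^l)^2,\qquad\norm{x_i^{l+1}-z_i^l}\le s_i^l,\qquad\varphi_i^+(z_i^l)\le Ls_i^l.
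\end{equation}
Double stochasticity gives
\[
\sum_i\norm{y_i^l-p}^2=\sum_i\norm{x_i^l-p}^2-\sum_{i,j}a_{ij}^l\norm{x_j^l-y_i^l}^2.
\]
Define nonnegative numbers $P_l$ and $q_l$ by
\begin{align*}
P_l^2&=\min_{p\in\F}\sum_i\norm{x_i^l-p}^2=\sum_i\norm{x_i^l-\hat x^l}^2+V\dist(\hat x^l,\F)^2,\\
q_l^2&=\sum_{i,j}a_{ij}^l\norm{x_j^l-y_i^l}^2+\sum_i(s_i^l)^2.
\end{align*}
Fix $k$, let $p$ attain $P_k$, and put $R_l=(\sum_i\norm{x_i^l-p}^2)^{1/2}$. The preceding estimates give $R_{l+1}^2\le(R_l+C/\sqrt l)^2-q_l^2$. Apply this for $l=k,\dots,k+B-1$, and let $Q^2$ be the sum of the $q_l^2$ over these times, with $Q\ge0$. Then
\begin{equation}\label{eq:window}
P_{k+B}^2\le P_k^2-Q^2+CP_k/\sqrt k+C/k.
\end{equation}

By (G2), during these $B$ steps we have $\norm{x_i^l-y_i^l}\le Q/\sqrt\omega$, and $\norm{x_i^l-x_j^l}\le2Q/\sqrt\omega$ for every edge $(i,j)$ at time $l$. By~\eqref{eq:small} and~\eqref{eq:polyak}, each estimate moves by at most $C(Q+k^{-1/2})$ during these steps. By (G3), all $x_i^k$ and $z_i^k$ are therefore within $C(Q+k^{-1/2})$ of $\hat x^k$. The last inequality in~\eqref{eq:polyak} then gives $\varphi_i^+(\hat x^k)\le C(Q+k^{-1/2})$. With~\eqref{eq:slater} we conclude that $P_k^2\le C(Q^2+1/k)$.

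Insert this into~\eqref{eq:window} and use Young's inequality on the term $CP_k/\sqrt k$. This gives $P_{k+B}^2\le(1-\gamma)P_k^2+C/k$ for a constant $\gamma\in(0,1)$. Hence $kP_k^2$ is bounded.
\end{proof}

\begin{theorem}[Convergence, feasibility and optimality of Algorithm~\ref{alg}]\label{thm:main}
Let Assumptions~\ref{as:graph} and~\ref{as:data} hold. For every node $i$, and for any choice of subgradients and maximizers, Algorithm~\ref{alg} satisfies:
\begin{enumerate}
\item[(a)] $x_i^k\to\Pi_{\X^*}(\hat x^1)$ as $k\to\infty$.
\item[(b)] For all $k$,
\[
\max_{j\in[V]}\max_{u\in\U_j}f_j(x_i^k,u)\le\frac C{\sqrt k},\qquad|F(x_i^k)-F^*|\le\frac{C(1+\ln k)}{\sqrt k}.
\]
\item[(c)] For all $K$, the running average $\bar x_i^K=K^{-1}\sum_{k\le K}x_i^k$ satisfies
\[
\max_{j\in[V]}\max_{u\in\U_j}f_j(\bar x_i^K,u)\le\frac C{\sqrt K},\qquad|F(\bar x_i^K)-F^*|\le\frac C{\sqrt K}.
\]
\end{enumerate}
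The constants in \textup{(b)} and \textup{(c)} depend only on $L,D,\delta,c,V,\omega$ and $B$.
\end{theorem}

\begin{proof}
Put $\tau_k=(1-\lambda_k)t_k=c/\sqrt{k+1}$. Steps 2 and 5 can be written as
\begin{equation}\label{eq:rewrite}
x_i^{k+1}=(1-\lambda_k)y_i^k+\lambda_kx_i^1-\tau_k\Bigl(g_i^k+\frac{\mu_i^k}{\tau_k}d_i^k+n_i^k+\tilde n_i^k\Bigr),
\end{equation}
where $n_i^k\in N_\X(z_i^k)$ and $\tilde n_i^k\in N_\X(x_i^{k+1})$ are the two projection residuals divided by $\tau_k$.

Lemma~\ref{lem:track} and~\eqref{eq:small} give $\varphi_i^+(z_i^k)\le C\tau_k$. By~\eqref{eq:slater}, $\mu_i^k\le C\tau_k$. Also $\norm{n_i^k}\le C$ by~\eqref{eq:small}, and $\tau_k\norm{\tilde n_i^k}\le\mu_i^k\norm{d_i^k}\le C\tau_k$. The points $y_i^k$, $z_i^k$, $x_i^{k+1}$ and $\Pi_\F(\hat x^k)$ all lie within $C/\sqrt k$ of $\hat x^k$.

Choose $M>VLD/\delta$ with $\mu_i^k\le M\tau_k$ for all $i,k$. Then choose $M'>L(1+M)$ that bounds all $\norm{n_i^k}$ and $\norm{\tilde n_i^k}$. Define
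\[
H=\sum_{i=1}^V\bigl(F_i+M\varphi_i^++M'\dist(\cdot,\X)+M'\dist(\cdot,\X)\bigr),
\]
a sum of $4V$ convex Lipschitz functions. On $\F$ we have $H=F$. On $\X\setminus\F$ we have $H>F^*$, by~\eqref{eq:slater} and the choice of $M$. For $x\notin\X$ we have $H(x)>H(\Pi_\X x)$, by the choice of $M'$. Thus $\argmin_{\R^n}H=\X^*$ and $H^*=F^*$.

The vectors $g_i^k$, $n_i^k$ and $\tilde n_i^k$ are subgradients of the corresponding summands of $H$ at $y_i^k$, $z_i^k$ and $x_i^{k+1}$. The function $M\varphi_i^+$ has the subgradient $0$ at $\Pi_\F(\hat x^k)$. If $\mu_i^k>0$, it also has the subgradient $Md_i^k$ at $z_i^k$. In either case $(\mu_i^k/\tau_k)d_i^k$ is a convex combination of its subgradients at points within $C/\sqrt k$ of $\hat x^k$.

Let $g_k$ be the sum over $i$ of the last bracket in~\eqref{eq:rewrite}. Average~\eqref{eq:rewrite} over $i$, using (G1), and multiply by $\sqrt{k+1}$:
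\[
\sqrt{k+1}\,(\hat x^{k+1}-\hat x^1)=\sqrt k\,(\hat x^k-\hat x^1)-\frac cV\,g_k.
\]
Hence $(\hat x^k)$ is a dual averaging sequence for $H$, with
\[
\Y=\R^n,\qquad h(x)=\frac V{2c}\norm{x-\hat x^1}^2,\qquad\theta_k=\frac Vc\sqrt k\,(\hat x^k-\hat x^1).
\]
Theorem~\ref{thm:da} and Lemma~\ref{lem:track} prove (a).

Lemma~\ref{lem:track} also gives $\dist(x_i^k,\F)\le C/\sqrt k$, and convexity gives $\dist(\bar x_i^K,\F)\le C/\sqrt K$. These imply the feasibility bounds and the lower bounds on $F-F^*$. For the upper bounds, use $F(x_i^k)\le H(\hat x^k)+C/\sqrt k$, Lemma~\ref{lem:values}(a),(b) and the convexity of $F$. The constants come only from Lemmas~\ref{lem:values} and~\ref{lem:track}. They have the stated dependence because $h\le VD^2/(2c)$ on $\X$.
\end{proof}

The limit in (a) does not depend on the sequence of graphs, on $c$, or on how the objective and the constraints are divided among the nodes. The sets $\X$ and $\F$ need not be polyhedral, since they enter only through $H$.

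\section{Examples}\label{sec:examples}

\subsection{Divergence without the anchor}
The first example explains why the algorithm of~\cite{ACC} has to be modified. It draws on the observation in~\cite{BDLM} that the successive Hausdorff distances between nested planar convex sets can have an infinite sum.

\begin{proposition}[Endless drift]\label{prop:drift}
There are a convex Lipschitz function $H$ on $\R^3$ and a sequence in $[-2,2]^3$ with $x_{k+1}\in x_k-k^{-1/2}\partial H(x_k)$ that does not converge. Consequently, there is an instance satisfying the assumptions of~\cite{ACC} for which, with a suitable choice of subgradients, neither the estimates nor the averaged outputs of Algorithm~1 of~\cite{ACC} converge.
\end{proposition}

\begin{proof}
Let $\alpha_k=k^{-1/2}$ and $s_k=\sum_{l\ge0}(-1)^l\alpha_{k+l}$. Then $s_k+s_{k+1}=\alpha_k$, and $s_k$ decreases because $\alpha_k-\alpha_{k+1}$ does. So $s_{k+1}\le\alpha_k/2\le s_k$. Define
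\[
\rho_j=1+j^{-1/2},\qquad v_j=\rho_j(\cos\sqrt j,\sin\sqrt j),\qquad\beta_j=\ip{v_j-v_{j+1}}{v_j}\sim\frac1{8j}.
\]
For $J$ large and all $j\ge J$, we have $0<\beta_j\le\frac13$, $\beta_{j+1}\le1.1\beta_j$, $\ip{v_j}{v_{j+1}}>0$, and
\begin{equation}\label{eq:spiral}
\rho_j-\rho_{j+1}\le\beta_j/8,\qquad\norm{v_j}^2-|\ip{v_i}{v_j}|\ge3\beta_j\quad(i\ge j+2).
\end{equation}
To see the last inequality, suppose first that $\sqrt i-\sqrt j\le\pi/2$. Its left side is then at least $1-\cos(\sqrt{j+2}-\sqrt j)\sim1/(2j)$. Otherwise it is at least $\rho_j-\rho_i\ge j^{-1/2}-(\sqrt j+\pi/2)^{-1}\sim\pi/(2j)$.

Put $k_{J-1}=0$ and $k_j=16^{j-J+1}$ for $j\ge J$. Stage $j$ consists of the times $k_{j-1}<k\le k_j$. The numbers $c_j=s_{k_j}\beta_j$ satisfy $c_{j+1}\le c_j/3$. Let $\gamma_j=\pm c_j/8$, with signs to be chosen. For $k$ in stage $j$ define $x_k=((-1)^ks_kv_j,\,p_k)$, where $p_1=0$ and
\[
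p_{k+1}=\begin{cases}p_k-\alpha_k\gamma_j,&k<k_j,\\ p_k-s_k\gamma_j-s_{k+1}\gamma_{j+1},&k=k_j.\end{cases}
\]
The distance travelled by $p_k$ in stage $j$ lies between two absolute positive multiples of $\beta_j$, and $\sum_j\beta_j=\infty$. Choose the signs inductively: move upwards until some $p_{k_j}$ exceeds $1/2$, then downwards until some $p_{k_j}$ is below $-1/2$, and so on. For $J$ large this keeps $|p_k|\le1$, and $(p_k)$ does not converge.

Define the affine functions
\[
q_j(p)=\sum_{l\ge j}\bigl[c_l-(\gamma_l-\gamma_{l+1})(p-p_{k_l})\bigr],\qquad\ell_j^\pm(y,p)=\pm\ip{v_j}y-q_j(p),
\]
and let $H=\sup_{j\ge J,\pm}\ell_j^\pm$. The gradient of $\ell_j^\pm$ is $(\pm v_j,\gamma_j)$. For $|p|\le1$ the $l$th bracket lies in $[c_l/2,3c_l/2]$, so $0\le q_j(p)\le9c_j/4$. In particular $H$ is finite, convex and Lipschitz.

Let $k$ be in stage $j$. As $H$ is even in $y$, it suffices to find the active pieces at $(s_kv_j,p_k)$.
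\begin{itemize}
\item For $i<j$, we use $s_k\le s_{k_l}$ for $l<j$, $\rho_j\le2$ and~\eqref{eq:spiral} to get
\[
\ell_j^+-\ell_i^\pm\ge\sum_{l=i}^{j-1}\bigl[c_l/2-s_k\rho_j(\rho_l-\rho_{l+1})\bigr]>0.
\]
\item The pieces $\ell_j^-$, $\ell_{j+1}^-$ and $\ell_i^\pm$ with $i\ge j+2$ are smaller than $\ell_j^+$ by at least $3s_k\beta_j-9c_j/4>0$.
\item Finally, $\ell_j^+-\ell_{j+1}^+=(s_k-s_{k_j})\beta_j+(\gamma_j-\gamma_{j+1})(p_k-p_{k_j})$. This is nonnegative, because $p_k-p_{k_j}$ and $\gamma_j-\gamma_{j+1}$ are nonnegative multiples of $\gamma_j$. It vanishes for $k=k_j$.
\end{itemize}
For $k<k_j$, the vector $(x_k-x_{k+1})/\alpha_k=((-1)^kv_j,\gamma_j)$ is thus the gradient of a piece active at $x_k$. For $k=k_j$, the vector $(x_k-x_{k+1})/\alpha_k$ is the combination of the two active gradients with weights $s_k/\alpha_k$ and $s_{k+1}/\alpha_k$. This proves the first claim.

For the second, take $\X=[-2,2]^3$, the constraint function $f\equiv-1$ and $F_i=H/D$, and start all nodes at $x_1$. With its stepsizes $D/\sqrt k$, the algorithm of~\cite{ACC} can produce $(x_k)$ at every node. Its output is a weighted average of the $x_{k+1}$ with $\lfloor K/2\rfloor\le k\le K$. Over this range the third coordinate varies by $o(1)$, so the outputs do not converge either.
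\end{proof}

\subsection{The dimension and the exponent}

\begin{proposition}[Limits of Theorem~\ref{thm:da}]\label{prop:sharp}
Let $h=\frac12\norm{\cdot}^2$, $r=1$ and $\kappa=0$.
\begin{enumerate}
\item[(a)] On $\Y=\R\times\ell^2$ there is a convex Lipschitz function, attaining its minimum, with a dual averaging sequence that does not converge even weakly.
\item[(b)] Let $0<\gamma<1/2$, and replace $\theta_k/\sqrt k$ by $\theta_k/k^\gamma$ in Definition~\ref{def:da}. Then there is a convex Lipschitz function on a rectangle in $\R^2$ for which such a sequence converges to a point other than $x^\dagger$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For odd $k$ let $\gamma_k=\pm1/(2\sqrt{k+1})$, and let $e_k$ be the $k$th unit vector. Put
\[
H(p,y)=\sup_{k\text{ odd}}\max\bigl\{0,\ -\ip{e_k}y,\ \ip{e_k}y+\gamma_kp-|\gamma_k|\bigr\}.
\]
Suppose that $k$ is odd and $x_k=(p_k,0)$ with $|p_k|\le1/2$. Then $g_k=(0,-e_k)$ is a subgradient, and it leads to $y=e_k/\sqrt{k+1}$. At that point $g_{k+1}=(\gamma_k,e_k)$ is a subgradient, and it returns $y$ to $0$. Inductively, $p_K=-K^{-1/2}\sum_{k\le K-2,\ k\text{ odd}}\gamma_k$. The sum of the $|\gamma_k|$ over this range is at most $\sqrt K/2$ and is asymptotic to it. So $|p_K|\le1/2$, which sustains the induction. If the signs alternate between sufficiently fast growing blocks, both $1/2$ and $-1/2$ are cluster points of $(p_K)$.

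(b) Choose $\varepsilon\in(0,1/2]$ with $\gamma(2+\varepsilon)<1$. On a neighborhood of $\Y=[-4,4]\times[-1,1]$ let
\[
H(y,p)=\max\{-4y,y\}+(y^+)^{1+\varepsilon}(2+p)^{-\varepsilon}.
\]
The last term is the perspective of a convex function, so $H$ is convex. Here $S=\{0\}\times[-1,1]$ and $x^\dagger=0$. Suppose that $k$ is odd and the first coordinate of $\theta_k$ is zero. Then $g_k=(-m,0)$ is a subgradient for every $m\in[1,4]$. It gives $y_{k+1}=m(k+1)^{-\gamma}$, and $p_{k+1}$ does not depend on $m$. Since $\partial_yH(y_{k+1},p_{k+1})\in[1,4]$, the intermediate value theorem provides $m$ with $m=\partial_yH(y_{k+1},p_{k+1})$. The next step then returns the first coordinate of $\theta$ to zero, and increases the second by at least a constant times $k^{-\gamma(1+\varepsilon)}$. The second coordinate of $\theta_k/k^\gamma$ therefore tends to $+\infty$, and $x_k\to(0,1)$.
\end{proof}

\section{Conclusion}

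For strictly feasible Lipschitz convex SIPs in finite dimension, over networks satisfying Assumption~\ref{as:graph}, anchored alternating gradient descent keeps the rate $O(1/\sqrt K)$ and converges to the optimizer nearest to the mean initial guess. The same argument identifies the limit of dual averaging on polyhedra and Euclidean balls under Assumption~\ref{as:reg}. We have not determined whether Theorem~\ref{thm:da} holds for all convex domains and strongly convex regularizers, or whether Theorem~\ref{thm:main} holds without a Slater point.

\end{document}
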